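# When Dropout Training of Neural Networks is Distributionally Robust Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Kang, Montiel Olea, Nguyen and Zhang showed that dropout solves a zero-sum game between a statistician who fits a Generalized Linear Model and an adversary who multiplies the covariates by mean-one noise. They left open the game in which the noise enters the input layer of a neural network. This paper solves that game in high dimensions, for multi-index models with i.i.d. covariates, allowing the statistician any measurable predictor. The limiting value is the Bayes risk of a Gaussian experiment whose noise level solves a one-dimensional convex program. For centered covariates, and for Bernoulli, beta, gamma, lognormal and rectified Gaussian covariates, this value is attained by an ordinary network trained with input dropout and given a variance correction at prediction time. For bounded covariates satisfying a standard deconvolution condition, the characterization is exact: dropout training is minimax if and only if the covariates are centered, or have constant sign and a Mellin transform with no zeros in the right half-plane. Dropout training can be minimax even when the game has no Nash equilibrium.

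*Keywords:* Dropout, Distributionally Robust Optimization, Neural Networks, Multi-Index Models, Tauberian Theorems.

## 1. Introduction

*Dropout training* fits a model to data whose coordinates have been deleted at random (Srivastava et al., 2014). Much of its theory describes the penalty that the deletions induce (Wager et al., 2013; Wei et al., 2020) or the resulting training dynamics (Mori and Mignacco, 2025; Kolomvaki et al., 2026). Blanchet et al. (2020) asked instead which decision problem dropout solves. In their game, nature multiplies each covariate by an independent random variable with mean one and support in $[0,(1-\delta)^{-1}]$. The loss of a Generalized Linear Model is convex in the noise, so nature's best response is always dropout with probability $\delta$. Dropout training is therefore minimax.

This argument covers the last hidden layer of a neural network, but convexity is lost at the input layer. Section 8 of their paper leaves that case open and offers a heuristic linearization for small $\delta$. There is reason to doubt that the conclusion survives. A flexible predictor can recognize a zero as a missing value, so deletion need not be especially harmful to it.

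The goal of this paper is to solve the input-layer game when the response depends on many weak, independent covariates through finitely many indices. Theorem 1 computes the limiting minimax value over *all* predictors. Theorem 2 determines when dropout training of an ordinary network attains it. The answer depends only on the distribution of one covariate.

The mechanism differs from convexity. By perturbing each of the $d$ noise distributions slightly, nature can corrupt any sum of transformed covariates whose mean depends on those distributions. For many covariate distributions, only affine transformations escape this attack. Nature thus forces the statistician to use a linear first layer. Against such a layer only the variance of the noise matters, and dropout has the largest variance.

There are three further contributions. Proposition 3 shows that for small $\delta$ the variance correction is unnecessary, which proves a high-dimensional form of the heuristic of Blanchet et al. Proposition 4 shows that their equality of minimax and maximin values can fail for neural networks. Proposition 5 gives a nonasymptotic result for centered covariates and arbitrary regression functions.

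Several ideas come from earlier work. The lower bound adapts the least favorable submodels of Stein (1956) and Bickel et al. (1993). The idea that unbiasedness over a large family forces linearity appears in the discussion of the Gauss–Markov theorem by Pötscher and Preinerstorfer (2022). Here unbiasedness is a consequence of minimaxity. The Gaussian approximation of dropout is due to Wang and Manning (2013), and the variance shift that the correction removes was studied by Hendrycks and Gimpel (2016) and Li et al. (2018). Ernst et al. (2022) and Huang (2023) study least favorable *additive* noise for one variable, with the noise distribution known to the statistician. To our knowledge, the input-layer game has not been solved before.

Section 2 describes the model and the training procedure, and Section 3 defines the game. Section 4 states the main theorems. Section 5 examines nature's strategy, Section 6 gives extensions, and Section 7 concludes. Proofs are in the Appendix.

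## 2. Dropout Training in Neural Networks

### 2.1 The Model

The response $Y$ follows an exponential family whose natural parameter is a nonlinear function of $X\in\mathbb R^d$. The log-partition function $\Psi$ is smooth on $\mathbb R$, with $\Psi''>0$. The dispersion is fixed, so up to constants the loss from predicting the natural parameter to be $t$ is
$$\ell(t,y)=\Psi(t)-yt .$$

**Assumption 1.** The covariates $X_1,\dots,X_d$ are independent copies of a random variable $X_0$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. The natural parameter is $g(Z)$, where $g:\mathbb R^k\to[-A,A]$ is continuous and nonconstant, and
$$Z=\sum_{j=1}^d w_j\,s(X_j),\qquad \mathbb E\,s(X_0)=0,\quad \mathbb E\,s(X_0)^2=1 .$$
The weights $w_j\in\mathbb R^k$ depend on $d$ and satisfy $\sum_j w_jw_j^\top=I$ and $\max_j|w_j|\to0$. Everything else stays fixed as $d\to\infty$.

We call the index *linear* if $s(x)=(x-\mu)/\sigma$. Then $g(Z)$ can be any bounded network, of any depth, with $k$ units in its first layer. A nonlinear $s$ allows the statistician's network to be misspecified. We write $m=\Psi'\circ g$, so that $\mathbb E[Y|X]=m(Z)$. Note that $\mathbb E[Y^2|X]$ is bounded.

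### 2.2 Dropout Training

Fix $\delta\in(0,1)$ and let $b=(1-\delta)^{-1}$. *Dropout noise* $Q^\star$ puts mass $\delta$ at $0$ and mass $1-\delta$ at $b$. Let $\mathbb Q^\star$ be its $d$-fold product.

Let $\mathcal F_d$ be the class of networks
$$f(u)=h\Big(\sum_{j=1}^d v_j(u_j-\mu)\Big),\qquad v_j\in\mathbb R^K,\quad \sum_j|v_j|^2\le\Lambda^2,\quad \max_j|v_j|\le\epsilon_d .$$
The function $h:\mathbb R^K\to[-A,A]$ represents all later layers and can be any $\Lambda$-Lipschitz map. Here $K\ge k$ is fixed, $\Lambda$ is a sufficiently large constant, and $\max_j|w_j|\le\epsilon_d\to0$. The scalars $\mu$ and $\mathbb EX_0^2$ are treated as known.

Given $n$ i.i.d. observations, dropout training selects a minimizer $\widehat f\in\mathcal F_d$ of
$$\mathcal L_n(f)=\frac1n\sum_{i=1}^n\mathbb E_{\xi\sim\mathbb Q^\star}\,\ell\big(f(x_i\odot\xi),y_i\big),$$
where $\odot$ is the coordinatewise product.

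A trained network is adapted to the variance that dropout produces in its first layer. At prediction time we restore any variance that is missing:
$$f^+(u)=\mathbb E_G\,h\Big(\sum_jv_j(u_j-\mu)+\Delta(u)^{1/2}G\Big),\qquad \Delta(u)=\Big(\sum_jv_jv_j^\top\big(b\,\mathbb EX_0^2-u_j^2\big)\Big)_+ . \tag{1}$$
Throughout, $G$ is an independent standard Gaussian vector and $(\cdot)_+$ is the positive part of a symmetric matrix. The correction uses only the input $u$ at hand and does not change training.

### 2.3 Question of Interest

The class $\mathcal F_d$ is small. Its members cannot identify which coordinates were deleted or transform coordinates individually. They are also trained against only one noise distribution. We ask whether any other predictor has a smaller worst-case loss than $\widehat f^{\,+}$.

## 3. Problem Setup

**Actions and payoff.** Let $\mathcal Q$ be the set of distributions on $[0,b]$ with mean one. It is weakly compact. Since $\xi^2\le b\xi$ on $[0,b]$, dropout noise is the unique maximizer of the variance in $\mathcal Q$.

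Nature chooses $\mathbb Q=Q_1\otimes\dots\otimes Q_d$ with each $Q_j\in\mathcal Q$, and draws $\xi\sim\mathbb Q$ independently of $(X,Y)$. The statistician chooses a Borel function $f$ of $U=X\odot\xi$ and pays
$$R(f,\mathbb Q)=\mathbb E\,\ell(f(U),Y)=\mathbb E\,L(f(U),Z),\qquad L(t,z)=\Psi(t)-m(z)t .$$
Clipping $t$ to $[-A,A]$ cannot increase $L$, so predictors are taken to have values in this interval.

**Solution.** The *minimax value* is
$$V_d=\inf_f\ \sup_{\mathbb Q}\ R(f,\mathbb Q).$$
The *maximin value* reverses the two operations, so that the statistician is told $\mathbb Q$.

**A Gaussian benchmark.** Suppose that $Z\sim\mathcal N(0,I)$ and that one observes $\sqrt\rho\,Z+\sqrt{1-\rho}\,G$, where $\rho\in[0,1]$. The Bayes rule for $L$ is
$$h_\rho(t)=(\Psi')^{-1}\Big(\mathbb E\,m\big(\sqrt\rho\,t+\sqrt{1-\rho}\,G\big)\Big).$$
Let $\mathcal B(\rho)$ be its risk. The function $\mathcal B$ is continuous and strictly decreasing (Appendix A.1).

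## 4. When Dropout Training is Distributionally Robust Optimal

### 4.1 The Value of the Game

For a function $\varphi:\mathbb R\to\mathbb R$ and $Q\in\mathcal Q$, let
$$r(\varphi,Q)=\mathbb E\big(s(X_0)-\varphi(X_0\xi_0)\big)^2,$$
where $\xi_0\sim Q$ is independent of $X_0$. Call $\varphi$ *unbiased* if $\mathbb E\varphi(X_0\xi_0)=0$ for every $Q\in\mathcal Q$. Testing against two-point distributions shows that this is equivalent to
$$\mathbb E\,\varphi(aX_0)=c\,(a-1)\quad\text{for some constant } c \text{ and all }a\in[0,b]. \tag{2}$$
For bounded $X_0$, define
$$\rho^\star=1-\inf_{\varphi\ \text{bounded, unbiased}}\ \sup_{Q\in\mathcal Q}\ r(\varphi,Q). \tag{3}$$
Finally, let $M(z)=\mathbb E\big[|X_0|^z;\,X_0\ne0\big]$ be the Mellin transform of the covariate.

**Assumption 2.** The variable $X_0$ is bounded, and $M(it)\neq0$ for all real $t$.

The second requirement says that $\log|X_0|$, given $X_0\ne0$, has a nonvanishing characteristic function. This is the usual condition in deconvolution.

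**Theorem 1.** *Under Assumptions 1 and 2, $V_d\to\mathcal B(\rho^\star)$.*

*Proof.* See Appendix A.3.

The convex program (3) does not involve $g$, $\Psi$, $k$ or the weights. One scalar calculation therefore solves the game for every network that may have generated the data.

### 4.2 Optimality of Dropout Training

Let $\gamma=\mathbb E[s(X_0)X_0]$, and let $\sigma_\delta^2=b\,\mathbb EX_0^2-\mu^2$ be the variance of a covariate after dropout. Restricting (3) to the functions $\alpha(u-\mu)$ gives the value
$$\rho_D=\gamma^2/\sigma_\delta^2<1 .$$

**Theorem 2.** *Suppose that Assumption 1 holds, $d\to\infty$ and $n/d\to\infty$.*

*(i) Both $\mathcal L_n(\widehat f)$ and $\sup_{\mathbb Q}R(\widehat f^{\,+},\mathbb Q)$ converge in probability to $\mathcal B(\rho_D)$.*

*(ii) Dropout training is asymptotically minimax among all predictors, meaning that $V_d\to\mathcal B(\rho_D)$, in each of the following cases:*

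- *(a) the index is linear and $\mu=0$;*
- *(b) Assumption 2 holds, $X_0\ge0$ or $X_0\le0$ almost surely, and $M$ has no zero with $\operatorname{Re}z>0$;*
- *(c) $X_0\ge0$, and given $X_0>0$ it is lognormal or has density proportional to $x^{\alpha-1}e^{-\beta x^p}$ with $\alpha,\beta,p>0$.*

*(iii) Conversely, suppose that the index is linear and Assumption 2 holds. If neither (a) nor (b) holds, then $\lim V_d<\mathcal B(\rho_D)$.*

*Proof.* See Appendix A.4.

Part (i) is an out-of-sample guarantee. The training loss consistently estimates the worst-case loss over multiplicative perturbations of the *population* distribution. Part (ii) says that no procedure has a better guarantee, even if it knows that distribution.

**Example 1 (Common nonnegative features).** Case (b) includes Bernoulli covariates, for which $M$ is constant. It includes all beta covariates, for which $M(z)\propto\Gamma(\alpha+z)/\Gamma(\alpha+\beta+z)$. Case (c) includes gamma and Weibull covariates and the positive part of a centered Gaussian.

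**Example 2 (A threshold).** Let the index be linear, and let $X_0$ equal $1$ with probability $\pi\ne1/2$ and $2$ otherwise. The zeros of $M(z)=\pi+(1-\pi)2^z$ have real part $\log_2(\pi/(1-\pi))$. For every $\delta$, dropout training is minimax if $\pi<1/2$ and is not minimax if $\pi>1/2$.

**Example 3 (Uncentered features of both signs).** If $X_0$ is uniform on $[-1,2]$, then $M(z)=(1+2^{z+1})/(3z+3)$ and Assumption 2 holds. With a linear index, dropout training is not minimax. The proof improves on it by giving different slopes to positive and negative inputs.

To see why unbiasedness enters, consider a statistic $\sum_jw_j\varphi(U_j)$. Nature can draw a hidden vector $\eta$ and tilt each $Q_j$ by an amount proportional to $w_j^\top\eta$. Each tilt is negligible. However, if the mean of $\varphi(U_j)$ depends on $Q_j$, the tilts together shift the statistic by a multiple of $\eta$, which can be arbitrarily large. Lemma 6 shows that this attack limits every predictor, whatever its form.

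In cases (b) and (c), the only solutions of (2) are affine. These cases place no restriction on $s$. In particular, if $s(X_0)$ is uncorrelated with $X_0$, then no predictor asymptotically beats a constant in the worst case, however small $\delta>0$ is.

## 5. Nature's Worst-Case Distribution

The proof of Theorem 2 shows that
$$f_d(u)=h_{\rho_D}\Big(\sum_jw_j(u_j-\mu)/\sigma_\delta\Big)$$
asymptotically minimizes the dropout objective when the index is linear. For small $\delta$, this network needs no correction.

**Proposition 3.** *Suppose that Assumption 1 holds with a linear index, that $g$ has two bounded continuous derivatives, and that $\mathbb E[\nabla g(G)\nabla g(G)^\top]$ is nonsingular. There is $\delta_0>0$ such that, for $\delta<\delta_0$,*
$$\lim_d\ \sup_{\mathbb Q}R(f_d,\mathbb Q)=\lim_d R(f_d,\mathbb Q^\star)=\mathcal B(\rho_D).$$

*Proof.* See Appendix A.5.

Thus dropout is asymptotically nature's best response to $f_d$. In the cases of Theorem 2(ii), the uncorrected network is then itself asymptotically minimax.

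The restriction on $\delta$ cannot be removed. Take $k=1$, $\mu=0$, $\delta=1/2$, $\Psi(t)=t^2/2$ and $g(z)=e^{-(z-\tau)^2/2}$. As a function of $t=\sum_jw_ju_j/\sigma$, the network is $H(t)=\sqrt{2/3}\,e^{-(t/2-\tau)^2/3}$. Its limiting dropout loss is
$$-\tfrac12\mathbb EH(\sqrt2\,G)^2=-c_1e^{-2\tau^2/5}.$$
Its limiting loss on uncorrupted data is at least
$$-\mathbb E[g(G)H(G)]=-c_2e^{-11\tau^2/26}.$$
Here $c_1,c_2>0$ are absolute constants. Since $11/26>2/5$, for large $\tau$ nature does more harm by adding no noise than by using dropout.

In Generalized Linear Models, the statistician gains nothing from being told nature's choice. For neural networks this information can be valuable.

**Proposition 4.** *Suppose that Assumption 1 holds with a linear index, that case (b) or (c) holds, and that $\mathbb P(X_0=0)=0$. Then*
$$\limsup_d\ \sup_{\mathbb Q}\ \inf_f R(f,\mathbb Q)<\lim_d V_d .$$
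*In particular, for large $d$ the game has no Nash equilibrium in pure strategies.*

*Proof.* See Appendix A.6.

In these cases no single least favorable distribution could establish Theorem 2. Nature has to randomize.

## 6. Extensions

### 6.1 Noise in the Hidden Layer

Blanchet et al. also let nature corrupt the hidden units of a one-hidden-layer network. Suppose the width is unrestricted, $X_0$ is bounded, and case (a) or (b) holds. Then the value of their game also converges to $\mathcal B(\rho_D)$.

The lower bound applies because nature may leave the hidden units intact. For the upper bound, $f^+$ is continuous on the compact set of possible inputs, so it is a uniform limit of one-hidden-layer networks (Hornik et al., 1989). Splitting each unit into $N$ copies, each with $1/N$ of the output weight, makes the variance due to hidden noise $O(1/N)$.

### 6.2 Arbitrary Regression Functions

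For centered covariates and squared loss, the index structure can be dropped. In this subsection only, let the $X_j$ be independent with mean zero and finite positive variances. Their distributions may differ. Let $m(x)=\mathbb E[Y|X=x]$ be square integrable, and define $R(f,\mathbb Q)=\mathbb E(m(X)-f(U))^2$ for real-valued $f$.

Let $\Pi m$ be the $L^2$ projection of $m$ onto polynomials that are affine in each coordinate. Dropout training over these polynomials, in the population, gives $f^\circ(u)=(\Pi m)((1-\delta)u)$.

**Proposition 5.** *For every $d$, dropout noise is nature's best response to $f^\circ$, and*
$$0\le R(f^\circ,\mathbb Q^\star)-V_d\le(1-\delta)\,\|m-\Pi m\|_2^2\le\frac{1-\delta}{4}\sum_j\mathbb EX_j^4\,\|\partial_j^2m\|_\infty^2 .$$
*The last inequality applies when $m$ is twice differentiable.*

*Proof.* See Appendix A.7.

For example, let $m(x)=\sum_ic_i\tanh(\theta_i^\top x+\beta_i)$, with $\sum_i|c_i|=O(1)$ and all entries of the $\theta_i$ of size $O(d^{-1/2})$. If fourth moments are bounded, the gap is $O(1/d)$ at every width.

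## 7. Concluding Remarks

For many high-dimensional covariate distributions, dropout training of a network with a linear first layer is minimax against multiplicative input noise. For a linear index under Assumption 2, the exceptions are identified exactly.

Theorems 1 and 2 are asymptotic and give no rate in $d$. They assume independent covariates, and Theorem 2 concerns a global minimizer of the training objective. Dependent covariates, and the value of the game when $M$ vanishes on the imaginary axis, remain open in general.

## Appendix A

### A.1 Preliminaries

Let $m_\rho=\Psi'\circ h_\rho$. Then $\mathcal B(\rho)=-\mathbb E\Psi^*(m_\rho(G))$, where the conjugate $\Psi^*$ is strictly convex on $\Psi'([-A,A])$. Continuity of $\mathcal B$ follows from bounded convergence.

If $\rho<\rho'$, the observation with parameter $\rho$ is a noisy copy of the one with parameter $\rho'$. Thus the first posterior mean of $m(Z)$ is a conditional expectation of the second. The two differ, because
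$$\operatorname{Var}m_\rho(G)=\sum_{i\ge1}\rho^i\|m^{(i)}\|^2,$$
where the $m^{(i)}$ are the Hermite components of the nonconstant function $m$. Jensen's inequality gives $\mathcal B(\rho)>\mathcal B(\rho')$. For $\rho<1$, Gaussian smoothing makes $h_\rho$ Lipschitz.

We repeatedly use two standard facts. Let $v_j$ be vectors of fixed dimension with $\sum_j|v_j|^2$ bounded and $\max_j|v_j|\to0$. For each $d$, let $\zeta_1,\dots,\zeta_d$ be independent.

- **(LLN)** If the $\zeta_j$ are uniformly integrable scalars, then $\sum_jv_jv_j^\top(\zeta_j-\mathbb E\zeta_j)\to0$ in probability.
- **(CLT)** If the $\zeta_j$ are centered vectors with $|\zeta_j|^2$ uniformly integrable, then $\sum_jv_j\otimes\zeta_j$ has a Gaussian limit along every subsequence on which its covariance converges.

To prove a limit uniformly in $\mathbb Q$ or $f$, we take arbitrary sequences of these objects and pass to subsequences.

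### A.2 A Lower Bound for All Predictors

Fix $Q\in\mathcal Q$ and let $U_0=X_0\xi_0$. Let $\mathcal K(Q)$ be the set of $\varphi$ with $\mathbb E\varphi(U_0)^2<\infty$ that satisfy (2) for $Q$-almost every $a$. It is a closed subspace of $L^2$. Define
$$\rho(Q)=1-\min_{\varphi\in\mathcal K(Q)}r(\varphi,Q).$$

**Lemma 6.** *Under Assumption 1, $\liminf_dV_d\ge\mathcal B(\rho(Q))$ for every $Q\in\mathcal Q$.*

*Proof.* Adding a constant, we may assume $L\ge0$. Expectations refer to i.i.d. noise with distribution $Q$. Let $\omega$ be a bounded function with $\mathbb E\omega(\xi_0)=\mathbb E[\xi_0\omega(\xi_0)]=0$. Write
$$\hat s(U_0)=\mathbb E[s(X_0)|U_0],\qquad \hat\omega(U_0)=\mathbb E[\omega(\xi_0)|U_0],\qquad \beta=\mathbb E[\hat s\hat\omega],\qquad \iota=\mathbb E\hat\omega^2 .$$

*Step 1: Nature's mixed strategy.* Let $\pi=\mathcal N(0,t^2I)$ and fix $N>0$. For large $d$ and all $|\eta|\le N$, the measures
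$$Q_j^\eta=\big(1+(w_j^\top\eta)\,\omega\big)\,Q$$
belong to $\mathcal Q$. Put $S=\sum_jw_j\omega(\xi_j)$. By Taylor expansion and the LLN, the log likelihood ratio of $\bigotimes_jQ_j^\eta$ with respect to $Q^{\otimes d}$ is
$$\eta^\top S-\tfrac12|\eta|^2\,\mathbb E\omega^2+o_P(1).$$
Truncate the likelihood ratio at $N$ and integrate over $|\eta|\le N$. Bounded convergence gives, uniformly in $f$,
$$\sup_{\mathbb Q}R(f,\mathbb Q)\ge\mathbb E\big[F_N(S)L(f(U),Z)\big]-o(1),$$
where
$$F_N(x)=\int_{|\eta|\le N}\min\big\{N,\ e^{\eta^\top x-|\eta|^2\mathbb E\omega^2/2}\big\}\,\pi(d\eta)$$
is bounded and continuous. Consequently,
$$V_d\ge\mathbb E\Big[\min_{|a|\le A}\mathbb E\big[F_N(S)L(a,Z)\,\big|\,U\big]\Big]-o(1). \tag{4}$$

*Step 2: The limit experiment.* Let $\hat Z=\sum_jw_j\hat s(U_j)$ and $\hat S=\sum_jw_j\hat\omega(U_j)$. By the CLT, $(\hat Z,\hat S)$ has a Gaussian limit. Given $U$, the residuals
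$$e_j=\big(s(X_j)-\hat s(U_j),\ \omega(\xi_j)-\hat\omega(U_j)\big)$$
are independent and centered. By the LLN, the conditional covariance of $\sum_jw_j\otimes e_j$ converges in probability to $I\otimes\mathbb E[e_1e_1^\top]$. Its conditional Lindeberg sum at level $\varepsilon$ has expectation at most
$$k\,\mathbb E\big[|e_1|^2;\ |e_1|>\varepsilon/\max_j|w_j|\big]\to0 .$$
Hence the conditional law of $(Z-\hat Z,S-\hat S)$ converges in probability to a nonrandom Gaussian law.

The minimum in (4) is a bounded continuous function of $(\hat Z,\hat S)$ and this conditional law. The right side of (4) therefore converges to the same expression for a Gaussian vector $(Z,S,\hat Z,\hat S)$ with the same covariance, with $(\hat Z,\hat S)$ in place of $U$. As $N\to\infty$, $F_N(S)$ converges in $L^1$ to the untruncated integral. Since $L$ is bounded, we may remove the truncation.

*Step 3: The Gaussian calculation.* Weighting by $e^{\eta^\top S-|\eta|^2\mathbb E\omega^2/2}$ shifts each Gaussian variable by its covariance with $\eta^\top S$. The shifts of $Z$, $\hat Z$ and $\hat S$ are $0$, $\beta\eta$ and $\iota\eta$. Our lower bound is thus the Bayes risk from observing
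$$(\hat Z+\beta\eta,\ \hat S+\iota\eta),$$
where $\eta\sim\pi$ is independent of everything else.

If $\iota>0$, this is equivalent to observing the independent vectors $\hat Z-(\beta/\iota)\hat S$ and $\hat S+\iota\eta$. The posterior covariance of $Z$ is $(1-\rho_t)I$, where
$$\rho_t=\mathbb E\hat s^2-\frac{\beta^2}{\iota}+\frac{\beta^2}{\iota+\iota^2t^2}.$$
Letting $t\to\infty$ gives $\liminf V_d\ge\mathcal B(\mathbb E\hat s^2-\beta^2/\iota)$. If $\iota=0$, the same holds with $\beta^2/\iota$ read as zero.

*Step 4: Optimizing the tilt.* The admissible functions $\omega$ are dense in the orthogonal complement of $\{1,\xi_0\}$ in $L^2(Q)$. A centered function $\varphi(U_0)$ is therefore orthogonal to every $\hat\omega$ exactly when $\mathbb E[\varphi(U_0)|\xi_0]$ is affine in $\xi_0$. This is the condition $\varphi\in\mathcal K(Q)$. By Pythagoras,
$$\inf_\omega\big(\mathbb E\hat s^2-\beta^2/\iota\big)=\big\|\operatorname{proj}_{\mathcal K(Q)}\hat s\big\|^2=\rho(Q).$$
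Continuity of $\mathcal B$ completes the proof. ∎

### A.3 Proof of Theorem 1

Two more lemmas match the lower bound. Let $J=\{ax:a\in[0,b],\ x\in\operatorname{supp}X_0\}$. Call $\varphi$ *regular* if it is bounded on $J$ and
$$\sup_{u\in J}|\varphi(\theta u)-\varphi(u)|\to0\quad\text{as }\theta\uparrow1 .$$
Fix $Q_0\in\mathcal Q$ that is a mixture, with positive weights, of a point mass at $0$ and the uniform distributions on $[0,b]$ and $[1,b]$.

**Lemma 7.** *If $X_0$ is bounded, then $\rho^\star=\inf_{Q}\rho(Q)$, and the infimum in (3) can be restricted to regular functions.*

*Proof.* Let $\kappa=1-\inf_Q\rho(Q)\le1$. A bounded unbiased function belongs to every $\mathcal K(Q)$, so the infimum in (3) is at least $\kappa$. We construct regular unbiased functions that approach $\kappa$. Fix $\varepsilon\in(0,1/4)$.

*Step 1: A minimax argument.* Let $\mathcal D$ be the set of $Q'\in\mathcal Q$ with bounded density relative to $Q_0$. For $Q'\in\mathcal D$ and $Q=(1-\varepsilon)Q'+\varepsilon Q_0$, we have $\mathcal K(Q)=\mathcal K(Q_0)$. The minimizer of $r(\cdot,Q)$ on this space has risk at most $\kappa$. It therefore lies in
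$$\{\varphi\in\mathcal K(Q_0):r(\varphi,Q_0)\le1/\varepsilon\},$$
which is convex and weakly compact.

The risk is convex and weakly lower semicontinuous in $\varphi$, and affine in $Q'$. Under these conditions the minimum and supremum can be exchanged (Fan, 1953). We obtain a Borel function $\varphi\in\mathcal K(Q_0)$ such that $r(\varphi,Q')\le\kappa/(1-\varepsilon)$ for all $Q'\in\mathcal D$.

Write $q(a)=\mathbb E(s(X_0)-\varphi(aX_0))^2$ and $C=\max\{1,2/(b-1)\}$. We claim that every finite measure $\nu\ll Q_0$ satisfies
$$\int q\,d\nu\le\frac{\kappa}{1-\varepsilon}\Big(\nu([0,b])+C\,\Big|\int(a-1)\,\nu(da)\Big|\Big). \tag{5}$$
If $\nu$ has bounded density, add mass at $0$, or uniformly on $[1,b]$, until $a-1$ integrates to zero. The added mass is at most $C|\int(a-1)\,d\nu|$, and the normalized measure is in $\mathcal D$. This proves (5) in that case. Monotone convergence gives the general case.

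*Step 2: Smoothing.* Let $\tau$ be independent and uniform on $[1-2\varepsilon,1-\varepsilon]$, with density $p$. Set $\varphi_1(u)=\mathbb E\varphi(\tau u)$ for $u\in J$.

Take $u\in J$ with $u>0$, and let $x_+=\max\operatorname{supp}X_0$. Let $\zeta$ be independent and uniform on $[0,u/x_+]$. By (5), $\mathbb E\varphi(\zeta X_0)^2$ is bounded uniformly in $u$. The event $X_0\ge(1-\varepsilon)x_+$ has positive probability. Given $X_0$ in this event, $\zeta X_0$ has density at least $1/u$ on $[0,(1-\varepsilon)u]$. Hence
$$\int_0^{1-\varepsilon}\varphi(uy)^2\,dy\le C_\varepsilon^2,$$
where $C_\varepsilon$ does not depend on $u$. The same argument applies to $u<0$. By Cauchy–Schwarz, for $u\ne0$ and $0<\theta\le1$,
$$|\varphi_1(u)|\le C_\varepsilon\|p\|_2,\qquad|\varphi_1(\theta u)-\varphi_1(u)|\le C_\varepsilon\,\big\|\theta^{-1}p(\cdot/\theta)-p\big\|_2 .$$
Thus $\varphi_1$ is regular.

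For every $a\in[0,b]$, the law of $\tau a$ is absolutely continuous with respect to $Q_0$. By (5) and Fubini's theorem, $\mathbb E\varphi_1(aX_0)=c(a\mathbb E\tau-1)$ for all such $a$. So $\varphi_2=\varphi_1-c(\mathbb E\tau-1)$ is regular and unbiased.

Under every $Q\in\mathcal Q$, passing from $\varphi_1$ to $\varphi_2$ subtracts the mean, which cannot increase the risk. Jensen's inequality and (5), applied to the law of $\tau\xi_0$, now give
$$r(\varphi_2,Q)\le r(\varphi_1,Q)\le\mathbb E\,q(\tau\xi_0)\le\frac{\kappa\,(1+2C\varepsilon)}{1-\varepsilon}.$$
Let $\varepsilon\to0$. ∎

The next proof uses Wiener's theorem (Wiener, 1932): if a function in $L^1(\mathbb R)$ has a nowhere vanishing Fourier transform, its translates span a dense subspace of $L^1(\mathbb R)$.

**Lemma 8.** *Suppose that Assumptions 1 and 2 hold. Let $\varphi$ be regular and unbiased, with $\sup_Qr(\varphi,Q)\le1-\rho$ for some $\rho\in(0,1)$. Then $\limsup_dV_d\le\mathcal B(\rho)$.*

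*Proof.* We first estimate the covariance between $s(X_j)$ and $\varphi(U_j)$. Let $\lambda(a)=\mathbb E[s(X_0)\varphi(aX_0)]$, so that $\lambda(0)=0$. For $0<\varepsilon<\rho/4$, we construct a bounded function $\chi$ such that
$$|\mathbb E\chi(aX_0)-\lambda(a)|\le\varepsilon\quad\text{for all }a\in[0,b]. \tag{6}$$

By regularity, $\tilde\lambda(t)=\lambda(\min\{e^t,b\})$ is bounded and uniformly continuous. Choose a probability density $p$ with $\|p*\tilde\lambda-\tilde\lambda\|_\infty\le\varepsilon/2$. Let $\nu$ be the subprobability law of $-\log|X_0|$ on $\{X_0\ne0\}$. Its Fourier transform does not vanish, by Assumption 2. Wiener's theorem, applied to $\nu$ convolved with a Gaussian density, gives $p_1\in L^1(\mathbb R)$ with
$$\|\nu*p_1-p\|_1\,\|\tilde\lambda\|_\infty\le\varepsilon/2 .$$
Set $\chi(0)=0$ and $\chi(u)=(p_1*\tilde\lambda)(\log|u|)$ for $u\neq0$. For $a>0$ we have $\mathbb E\chi(aX_0)=(\nu*p_1*\tilde\lambda)(\log a)$, which proves (6).

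Now define the statistics
$$T=\sum_jw_j\varphi(U_j),\qquad\widehat\Sigma=\sum_jw_jw_j^\top\varphi(U_j)^2,\qquad\widehat C=\sum_jw_jw_j^\top\chi(U_j).$$
If $\widehat C\succ0$, predict
$$\mathbb E_G\,h_\rho\Big(\sqrt\rho\,\Big[\widehat C^{-1}T+\big(\rho^{-1}I-\widehat C^{-1}\widehat\Sigma\widehat C^{-1}\big)_+^{1/2}G\Big]\Big). \tag{7}$$
Otherwise predict zero.

Take any sequence of choices by nature. Unbiasedness makes $T$ centered. Along a subsequence, $(Z,T)$ has a Gaussian limit with $\operatorname{Cov}(T)=\Sigma$ and symmetric cross-covariance $C$. We may also assume that $\widehat\Sigma\to\Sigma$ and $\widehat C\to C'$ in probability, where $C'$ is nonrandom and $\|C'-C\|_{\rm op}\le\varepsilon$ by (6).

The bound on $r(\varphi,Q_j)$ gives $I-2C+\Sigma\preceq(1-\rho)I$. Hence $C\succeq(\rho/2)I$ and
$$C^{-1}\Sigma C^{-1}\preceq2C^{-1}-\rho C^{-2}\preceq\rho^{-1}I .$$

Since $L$ is convex in the prediction, moving $\mathbb E_G$ outside the loss gives an upper bound on the risk of (7). The limit of this bound is a continuous function of $(\Sigma,C,C')$. These triples lie in a compact set, independent of $\varepsilon$, on which $C'\succeq(\rho/4)I$.

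When $C'=C$, the vector $C^{-1}T-Z$ is independent of $Z$ and has covariance $C^{-1}\Sigma C^{-1}-I$. The bracket in (7) is then $Z$ plus independent $\mathcal N(0,(\rho^{-1}-1)I)$ noise, and the bound equals $\mathcal B(\rho)$. Uniform continuity and $\varepsilon\to0$ prove the lemma. ∎

*Proof of Theorem 1.* Lemmas 6 and 7 give $\liminf V_d\ge\mathcal B(\rho^\star)$. If $\rho^\star=0$, a constant predictor attains this bound. Otherwise, Lemmas 7 and 8 give $\limsup V_d\le\mathcal B(\rho)$ for every $\rho\in(0,\rho^\star)$. Let $\rho\uparrow\rho^\star$. ∎

### A.4 Proof of Theorem 2

**Part (i).** *Step 1: The correction.* We show that
$$\sup_{f\in\mathcal F_d}\Big|\sup_{\mathbb Q}R(f^+,\mathbb Q)-R(f,\mathbb Q^\star)\Big|\to0. \tag{8}$$
Take arbitrary sequences of networks and noise distributions, and let $T=\sum_jv_j(U_j-\mu)$. Along a subsequence, the functions $h$ converge locally uniformly by the Arzelà–Ascoli theorem, and
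$$\sigma_\delta^2\sum_jv_jv_j^\top\to\Sigma^\star,\qquad\sum_jv_jv_j^\top\operatorname{Var}U_j\to\Sigma\preceq\Sigma^\star,\qquad\gamma\sum_jw_jv_j^\top\to C .$$
The last sum is $\operatorname{Cov}(Z,T)$, whatever nature chooses.

Since $|U_j|\le b|X_j|$, the LLN and CLT apply, and $\Delta(U)\to\Sigma^\star-\Sigma$ in probability. Thus $(Z,T+\Delta(U)^{1/2}G)$ has the Gaussian limit with covariance blocks $I,C,\Sigma^\star$. This is also the limit of $(Z,T)$ under $\mathbb Q^\star$. Jensen's inequality gives
$$R(f^+,\mathbb Q)\le R(f,\mathbb Q^\star)+o(1).$$
Under $\mathbb Q^\star$ we have $\Delta(U)\to0$ in probability, so $R(f^+,\mathbb Q^\star)=R(f,\mathbb Q^\star)+o(1)$. This proves (8).

*Step 2: The population dropout value.* We show that
$$\inf_{f\in\mathcal F_d}R(f,\mathbb Q^\star)\to\mathcal B(\rho_D). \tag{9}$$
For the upper bound, take $v_j=\pm w_j$ according to the sign of $\gamma$, padded with zeros. Apply $h_{\rho_D}(\cdot/\sigma_\delta)$ to the first $k$ units. This network belongs to $\mathcal F_d$ when $\Lambda$ is large enough, and its risk converges to $\mathcal B(\rho_D)$.

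For the lower bound, Cauchy–Schwarz gives, under $\mathbb Q^\star$,
$$\operatorname{Cov}(x^\top Z,y^\top T)^2\le\rho_D\,|x|^2\operatorname{Var}(y^\top T)\quad\text{for all }x,y .$$
In any Gaussian limit, therefore, $\operatorname{Cov}(Z|T)\succeq(1-\rho_D)I$. Split the residual into two independent Gaussian vectors, one with covariance $(1-\rho_D)I$. Revealing the other can only reduce the Bayes risk, and makes it exactly $\mathcal B(\rho_D)$.

*Step 3: Sampling error.* We show that
$$\mathbb E\sup_{f\in\mathcal F_d}|\mathcal L_n(f)-R(f,\mathbb Q^\star)|\to0. \tag{10}$$
By Jensen's inequality, it suffices to treat one dropout draw per observation. Let $\bar u_i$ be the centered corrupted input, let $c_i=\max_{[-A,A]}|\Psi'|+|y_i|$, and let $W$ be the matrix with columns $v_j$.

We use the contraction inequality of Maurer (2016). If real functions $\psi_i$ and vector functions $\phi_i$ satisfy $|\psi_i(W)-\psi_i(W')|\le|\phi_i(W)-\phi_i(W')|$, then
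$$\mathbb E\sup_W\sum_i\varepsilon_i\psi_i(W)\le\sqrt2\ \mathbb E\sup_W\sum_i\boldsymbol\varepsilon_i^\top\phi_i(W),$$
where the $\varepsilon_i$ and the entries of the $\boldsymbol\varepsilon_i$ are independent random signs.

For fixed $h$, take $\phi_i(W)=\Lambda c_iW\bar u_i$. We have $\|W\|_F\le\Lambda$ and $\mathbb E[c_i^2|\bar u_i|^2]=O(d)$. Symmetrization therefore bounds the expected uniform deviation over $W$ by $O(\sqrt{d/n})$. The same bound holds for the functions $c_i(1+|W\bar u_i|)$, whose means are uniformly bounded.

By Arzelà–Ascoli, for each $\varepsilon>0$ there is a finite set of admissible functions $h_0$ such that every $h$ satisfies $|h(t)-h_0(t)|\le\varepsilon(1+|t|)$ for one of them. The left side of (10) is thus $O(\varepsilon)+O_\varepsilon(\sqrt{d/n})$. Equations (8)–(10) prove part (i).

**Part (ii).** Equations (8) and (9) give $\limsup V_d\le\mathcal B(\rho_D)$. It remains to prove the lower bound.

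*Case (a).* Here $\rho_D=1-\delta$. Under dropout,
$$\rho(Q^\star)\le\mathbb E\big(\mathbb E[s(X_0)|U_0,\xi_0]\big)^2=1-\delta .$$
Apply Lemma 6.

*Case (b).* By symmetry, assume $X_0\ge0$. We use the theorem of Nyman (1950); see also Borichev and Hedenmalm (1995). It states that the right translates of $F\in L^1(0,\infty)$ span a dense subspace if $0\in\operatorname{supp}F$ and the Laplace transform of $F$ has no zero with $\operatorname{Re}z\ge0$.

Let $\varphi$ be regular and unbiased, with constant $c$ in (2), and set $\psi(u)=\varphi(u)-c(u/\mu-1)$. Then $\mathbb E\psi(aX_0)=0$ for all $a\in[0,b]$. In particular, $\psi(0)=0$. Let $\nu$ be the subprobability law of $\log(x_+/X_0)$ on $\{X_0>0\}$, and let $\tilde\psi(t)=\psi(bx_+e^{-t})$. Then
$$\int\tilde\psi(t+y)\,\nu(dy)=0\qquad\text{for all }t\ge0 .$$
The bounded function $\tilde\psi$ therefore annihilates all right translates of $F=\nu*(e^{-t}\mathbf 1_{t\ge0})$.

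The support of $F$ contains $0$. Its Laplace transform is $x_+^{-z}M(z)/(1+z)$, which has no zero with $\operatorname{Re}z\ge0$. By Nyman's theorem, $\tilde\psi=0$ almost everywhere, and hence everywhere by continuity. Thus every regular unbiased function has the form $\alpha(u-\mu)$ on $J$. Lemma 7 gives $\rho^\star=\rho_D$, and Theorem 1 applies.

*Case (c).* Let $Q=(1-\varepsilon)Q^\star+\varepsilon Q_0$ and $\varphi\in\mathcal K(Q)$. Define $\psi$ as above. Then $\psi(0)=0$ and
$$\mathbb E[\psi(aX_0)\,|\,X_0>0]=0\quad\text{for almost every }a\in(0,b).$$
The conditional laws of $aX_0$ form a one-parameter exponential family with sufficient statistic $u^p$ or $\log u$. The display says that a two-sided Laplace transform converges absolutely and vanishes almost everywhere on an interval. By analyticity and uniqueness of Laplace transforms, $\psi=0$ almost everywhere on $(0,\infty)$.

Thus $\mathcal K(Q)$ is spanned by $u-\mu$, and $\rho(Q)=\gamma^2/\operatorname{Var}_QU_0$. This tends to $\rho_D$ as $\varepsilon\to0$. Apply Lemma 6.

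**Part (iii).** We first find a continuous function $\psi$ on $J$ such that
$$\mathbb E\psi(aX_0)=0\ \text{ for all }a\in[0,b],\qquad\mathbb E[X_0\psi(bX_0)]>0. \tag{11}$$
If $X_0$ takes both signs, use
$$\psi(u)=\frac{\max\{u,0\}}{\mathbb E\max\{X_0,0\}}-\frac{\max\{-u,0\}}{\mathbb E\max\{-X_0,0\}} .$$

Otherwise we may assume that $X_0\ge0$ and $M(z_0)=0$ for some $z_0$ with $\operatorname{Re}z_0>0$. The numbers $M(z_0+l)$, $l=0,1,\dots$, are the moments of the nonzero complex measure $x^{z_0}\,\mathbb P(X_0\in dx)$ on a compact interval. By the Weierstrass theorem, they cannot all vanish. Hence there is $z$ with $\operatorname{Re}z>0$, $M(z)=0$ and $M(z+1)\ne0$. Take $\psi(u)=\operatorname{Re}(\theta u^z)$, where $\theta$ is chosen so that $\theta b^zM(z+1)>0$. This satisfies (11).

Let $\varphi_0(u)=\sigma(u-\mu)/\sigma_\delta^2$. Its risk $r(\varphi_0,Q)$ has maximum $1-\rho_D$, attained only at $Q^\star$. The function $\varphi_0+t\psi$ is unbiased and bounded on $J$. Uniformly in $Q$,
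$$r(\varphi_0+t\psi,Q)=r(\varphi_0,Q)-2t\,D(Q)+O(t^2),$$
where $D(Q)=\mathbb E[(s(X_0)-\varphi_0(U_0))\psi(U_0)]$ is weakly continuous in $Q$. Since $\sigma_\delta^2=b\sigma^2+(b-1)\mu^2$ and $\mu\ne0$, (11) gives
$$D(Q^\star)=(1-\delta)\,\frac{(b-1)\mu^2}{\sigma\sigma_\delta^2}\ \mathbb E[X_0\psi(bX_0)]>0 .$$
On an open neighborhood of $Q^\star$, the function $D$ is bounded below by a positive constant. On the compact complement, $r(\varphi_0,\cdot)$ is bounded away from $1-\rho_D$. For small $t>0$, therefore,
$$\sup_Qr(\varphi_0+t\psi,Q)<1-\rho_D .$$
Thus $\rho^\star>\rho_D$. Theorem 1 and strict monotonicity of $\mathcal B$ finish the proof. ∎

### A.5 Proof of Proposition 3

Let $\nu=\rho_D^{-1}-1$, which tends to zero with $\delta$. Let $H(t)=h_{\rho_D}(\sqrt{\rho_D}\,t)$, so that $f_d(U)=H(T)$ with $T=\sum_jw_j(U_j-\mu)/\sigma$. By the CLT, every subsequential limit of $R(f_d,\mathbb Q)$ has the form
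$$\Phi(D)=\mathbb E\,L\big(H(Z+D^{1/2}G),Z\big),\qquad0\preceq D\preceq\nu I,$$
with $Z$ standard Gaussian. Dropout corresponds to $D=\nu I$, and $\Phi(\nu I)=\mathcal B(\rho_D)$.

Gaussian interpolation gives
$$\Phi(\nu I)-\Phi(D)=\frac12\int_0^1\operatorname{tr}\Big[(\nu I-D)\,N\big(D+\theta(\nu I-D)\big)\Big]\,d\theta,$$
where
$$N(D)=\mathbb E\Big[\Psi''(H)\,\nabla H\nabla H^\top+\big(\Psi'(H)-m(Z)\big)\nabla^2H\Big]$$
and $H$ and its derivatives are evaluated at $Z+D^{1/2}G$.

As $\delta\to0$, the function $H$ and its first two derivatives remain bounded and converge locally uniformly to those of $g$. By bounded convergence,
$$N(D)\to\mathbb E\big[\Psi''(g(Z))\nabla g(Z)\nabla g(Z)^\top\big]\succ0,$$
uniformly over $0\preceq D\preceq\nu I$. For small $\delta$ the trace is therefore nonnegative, and $\Phi(D)\le\Phi(\nu I)$. ∎

### A.6 Proof of Proposition 4

Let $e(Q)=\inf_\varphi r(\varphi,Q)$, with no unbiasedness constraint. The infimum can be restricted to bounded continuous functions. Hence $e$ is upper semicontinuous and attains its maximum on $\mathcal Q$.

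If $Q\ne Q^\star$, linear prediction gives
$$e(Q)\le1-\sigma^2/\operatorname{Var}_QU_0<1-\rho_D .$$
Under $Q^\star$, deletions are identified because $X_0\ne0$ almost surely. So $e(Q^\star)=\delta$, which is less than $1-\rho_D$ because $\mu\ne0$. Therefore $\rho_0=1-\max_Q e(Q)>\rho_D$.

A statistician who knows $\mathbb Q$ can form $T=\sum_jw_j\mathbb E[s(X_j)|U_j]$. The squared conditional expectations are uniformly integrable, so the CLT applies. The matrix $C=\operatorname{Cov}(T)=\operatorname{Cov}(T,Z)$ is known and satisfies $C\succeq\rho_0I$. Use (7) with $\rho=\rho_0$ and $\widehat C=\widehat\Sigma=C$. As in Lemma 8, its risk is at most $\mathcal B(\rho_0)+o(1)$, uniformly in $\mathbb Q$. Finally, $\mathcal B(\rho_0)<\mathcal B(\rho_D)=\lim V_d$. ∎

### A.7 Proof of Proposition 5

Let $p=1-\delta$. Write $m=\sum_{S\subseteq\{1,\dots,d\}}m_S$ for the orthogonal Hoeffding decomposition (Efron and Stein, 1981). Let $c_S$ be the coefficient of $m$ on $\prod_{j\in S}x_j/\sigma_j$, where $\sigma_j^2=\mathbb EX_j^2$. These monomials are orthonormal. A polynomial $f$ with coefficients $\theta_S$ therefore has risk
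$$R(f,\mathbb Q)=\|m\|_2^2-2\sum_Sc_S\theta_S+\sum_S\theta_S^2\prod_{j\in S}\mathbb E\xi_j^2 .$$
Dropout maximizes this expression, since it attains the bound $\mathbb E\xi_j^2\le1/p$. The dropout risk is minimized by $\theta_S=p^{|S|}c_S$, which gives $f^\circ$. Thus
$$V_d\le R(f^\circ,\mathbb Q^\star)=\|m\|_2^2-\sum_Sp^{|S|}c_S^2 .$$

Under dropout, even a statistician who is told the deleted coordinates has risk at least $\|m\|_2^2-\sum_Sp^{|S|}\|m_S\|_2^2$. This is a lower bound on $V_d$. The difference between the two bounds is
$$\sum_{S\ne\emptyset}p^{|S|}\big(\|m_S\|_2^2-c_S^2\big)\le p\,\|m-\Pi m\|_2^2 .$$

Finally, $\Pi$ is the product of the commuting orthogonal projections $\Pi_j$ onto functions affine in $x_j$. Hence $\|m-\Pi m\|_2^2\le\sum_j\|m-\Pi_jm\|_2^2$. A Taylor expansion in $x_j$ about zero bounds the $j$th term by $\frac14\mathbb EX_j^4\,\|\partial_j^2m\|_\infty^2$. ∎

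## References

P. Bickel, C. Klaassen, Y. Ritov and J. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

J. Blanchet, Y. Kang, J. L. Montiel Olea, V. A. Nguyen and X. Zhang. Dropout training is distributionally robust optimal. arXiv:2009.06111, 2020.

A. Borichev and H. Hedenmalm. Completeness of translates in weighted spaces on the half-line. *Acta Mathematica*, 174:1–84, 1995.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

P. Ernst, A. Kagan and L. C. G. Rogers. The least favorable noise. *Electronic Communications in Probability*, 27:1–11, 2022.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

D. Hendrycks and K. Gimpel. Adjusting for dropout variance in batch normalization and weight initialization. arXiv:1607.02488, 2016.

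K. Hornik, M. Stinchcombe and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 2:359–366, 1989.

D. Huang. The existence of the least favorable noise. arXiv:2303.09023, 2023.

A. Kolomvaki, F. Liao, E. Dramko, Z. Guang and A. Kyrillidis. Convergence analysis of two-layer neural networks under Gaussian input masking. arXiv:2602.17423, 2026.

X. Li, S. Chen, X. Hu and J. Yang. Understanding the disharmony between dropout and batch normalization by variance shift. arXiv:1801.05134, 2018.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

F. Mori and F. Mignacco. Analytic theory of dropout regularization. arXiv:2505.07792, 2025.

B. Nyman. *On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces*. Thesis, Uppsala University, 1950.

B. Pötscher and D. Preinerstorfer. A modern Gauss–Markov theorem? Really? arXiv:2203.01425, 2022.

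N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *Journal of Machine Learning Research*, 15:1929–1958, 2014.

C. Stein. Efficient nonparametric testing and estimation. In *Proceedings of the Third Berkeley Symposium*, 1956.

S. Wager, S. Wang and P. Liang. Dropout training as adaptive regularization. In *Advances in Neural Information Processing Systems*, 2013.

S. Wang and C. Manning. Fast dropout training. In *International Conference on Machine Learning*, 2013.

C. Wei, S. Kakade and T. Ma. The implicit and explicit regularization effects of dropout. arXiv:2002.12915, 2020.

N. Wiener. Tauberian theorems. *Annals of Mathematics*, 33:1–100, 1932.
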